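# Causal Matching without Objects: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching-based domain generalization needs pairs of inputs that come from the same object. When objects are unobserved, MatchDG guesses the pairs, learns a representation from its guesses, and matches again. We ask when such a circular procedure can find the true pairs. We study a Gaussian causal model with $n$ objects, $L$ classes and inputs in $\mathbb R^d$, where two inputs of one object have correlation $\rho$ along $k$ unknown directions. Any representation fixed in advance needs $\rho^2k^2/d\ge(2-o(1))\log(n/L)$. We show that, for $n\ge d^{3/2}$, a single representation update lowers the requirement to $\rho^2k^2/d\approx\log(d/L)$ and then recovers every match. We also show that this threshold is a barrier: below it, low-degree polynomials recover neither the matches nor the causal features, at any sample size. Exhaustive search needs only $k\gg\log n$, so the obstacle is computational.

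## 1 Introduction

Mahajan, Tople and Sharma (2021) argue that a representation should be invariant across inputs derived from the same *object*. Since object labels are rarely available, their algorithm MatchDG alternates between learning a representation and re-matching same-class inputs across domains. They report that iterating raises the overlap with the true matches from 12.3% to 28.9% on rotated MNIST.

It is not clear why iterating should help. The representation is trained on matches that are mostly wrong, and those matches were selected for agreeing with the previous representation. The role of sample size is also unclear. More data supplies more true pairs, but it gives each of them more competitors.

We answer these questions in a model where the shared objects are the only information about the causal features. The outcome is governed by one quantity, which we call the *gain*:

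$$\lambda=\frac Ld\,e^{s},\qquad s=\frac{\rho^2k^2}{d}. \tag{1}$$

Up to logarithmic factors, one round of re-matching succeeds when $\lambda>1$, and low-degree methods fail when $\lambda<1$. The sample size does not enter $\lambda$.

**Contributions.**

**1).** A two-phase, polynomial-time algorithm that recovers all object matches in a regime where every fixed representation has vanishing top-10 overlap (Theorem 1 and Proposition 1).

**2).** A low-degree lower bound at the same threshold, valid for every $n$ (Theorem 2). For polynomial sample sizes and polylogarithmic degree, the two results place the threshold at $s=\log(d/L)+O(\log\log d)$.

## 2 Related Work

**Learning invariant features.** Von Kügelgen et al. (2021) identify shared features when the pairs are given. Chen et al. (2021) analyze iterative matching of feature *distributions*, which requires the domains to differ in law. In our model the pairs are hidden and the domains have the same law.

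**Matching shuffled samples.** Thresholds are known when the joint law is given (Dai et al., 2019) and for matching by Euclidean distance (Collier and Dalalyan, 2016). Distance-based guarantees correspond here to $s$ of order $\log n$.

The closest work is by Wang and Hu (2026). They show that an unknown Gaussian law costs nothing statistically when $d^2=o(n\log n)$, using a search over matchings. For randomly rotated views they prove a low-degree bound for detection, and leave recovery open. Niu et al. (2026) give an efficient algorithm for an unknown rotation when all $d$ directions have a large constant correlation. Detection of dependence is studied by Bai and Hsing (2005), Jiao et al. (2025) and Gong et al. (2026). To our knowledge, no computational threshold was known for a hidden shared subspace.

**Low-degree estimation.** We build on the cumulant method of Schramm and Wein (2022). Even et al. (2025) extend it to hidden permutations, losing polylogarithmic factors in the signal strength. Such a loss in $k$ would hide the whole benefit of iterating. We confine the loss to $e^s$ by treating unmatched inputs as Poisson noise.

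**Other work.** Amplifying weak initial guesses is an established idea in word translation (Artetxe et al., 2018), planted clique (Deshpande and Montanari, 2015) and graph matching (Ding and Li, 2025).

## 3 Insufficiency of fixed representations

### 3.1 Data-generating process

Let $P$ be an unknown orthogonal projection of rank $k\le d/2$ on $\mathbb R^d$. There are $\mathrm{Poisson}(n)$ independent objects. Object $o$ has a uniform label in $\{1,\dots,L\}$ and independent causal features $w_o\sim N(0,P)$. Its input in domain $e\in\{1,2\}$ is

$$x_o^{(e)}=\sqrt\rho\,w_o+(I-\rho P)^{1/2}z_o^{(e)},$$

where the $z_o^{(e)}$ are independent standard Gaussians. Changing the domain thus resamples the non-causal features. Each input is $N(0,I)$, and the two inputs of an object have cross-covariance $\rho P$. We regard class means as known, unrelated to $P$, and already subtracted.

Each input is recorded independently with probability $q$, so some objects appear in one domain only. The learner knows $k$ and $\rho$ and sees the *sample* $S$, which consists of the two unordered sets of labelled inputs. The matching function $\Omega(x,x')$ equals 1 when $x$ in domain 1 and $x'$ in domain 2 share an object, and 0 otherwise. Every representation is class-conditionally domain-invariant here, so that criterion says nothing about $P$.

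We fix $\rho\in(0,1]$ and $q,\varepsilon\in(0,1)$, and let $d\to\infty$. All results except Theorem 2 use the following assumption.

**Assumption 1.** $L\le d^{1-\varepsilon}$, $n\ge d^{3/2}$ and $\log n=d^{o(1)}$.

### 3.2 Two baselines

The first baseline matches once, by an arbitrary similarity score. The proof is in Suppl. A.2.

**Proposition 1.** *Let $P$ be uniformly random and $s\le(2-\varepsilon)\log(n/L)$. Take any measurable score $g(x,x')$ chosen independently of $P$ and $S$. For an object recorded twice, the probability that its second input is among the ten best-scoring same-class candidates for its first input tends to zero, with ties broken at random.*

The second baseline optimizes globally over the representation and the matches. Its guarantee is a routine union bound in the spirit of Wang and Hu (2026), included for comparison (Suppl. A.3).

**Proposition 2.** *Suppose $k/\log n\to\infty$. Maximize $\sum_{(x,x')\in\sigma}\langle Qx,Qx'\rangle$ over rank-$k$ projections $Q$ and partial matchings $\sigma$ of size $\lfloor q^2n-n^{2/3}\rfloor$. With probability $1-o(1)$, the optimal $\sigma$ contains a $1-o(1)$ fraction of the true matches.*

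## 4 Matching with one representation update

### 4.1 Two-phase method

Set $\ell=\log(d/L)$ and $\tau=2\sqrt{\ell/d}$. Let $\theta=\mathbb E[\langle u,v\rangle\mathbf 1\{\langle u,v\rangle\ge\tau\}]$ for independent uniform unit vectors $u,v$. Define

$$H(u,v)=\mathbf 1\{\langle u,v\rangle\ge\tau\}\,uv^\top-\theta\,(uu^\top+vv^\top-I/d). \tag{2}$$

The first term treats a pair as a positive match if its cosine similarity is at least $\tau$. The second removes the agreement that this selection creates by itself.

> **Algorithm 1**
>
> **In:** the sample $S$. **Out:** a representation $\hat P$ and matches $\hat\Omega$.
>
> Assign each input to one of two halves by a fair coin. Run both phases for each of the four choices of one training half per domain.
>
> **Phase I.** Let $M=\sum H(x/|x|,x'/|x'|)$, summed over same-class, cross-domain pairs in the training halves. Let $\hat P$ project onto the top $k$ eigenvectors of $M+M^\top$.
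>
> **Phase II.** For $x,x'$ in the two held-out halves, set $\hat\Omega(x,x')=\mathbf 1\{\langle\hat Px,\hat Px'\rangle\ge\rho k/2\}$.

The proof of the following guarantee is in Suppl. A.4.

**Theorem 1.** *Suppose $\lambda\ge(\log n)^{16}$. For every $P$:*

1. *Each of the four representations satisfies $\|\hat P-P\|\to0$ in probability, in operator norm.*
2. *With probability $1-o(1)$, $\hat\Omega=\Omega$.*

Under Assumption 1, $2\log(n/L)\ge3\log(d/L)$. The update therefore lowers the required $s$ by an asymptotic factor of at least three. The factor grows without bound with $\log n/\log d$.

### 4.2 Why mostly wrong matches suffice

The following calculation is only intuition. The score $\sqrt d\,\langle u,v\rangle$ is roughly $N(\sqrt s,1)$ for a true pair and $N(0,1)$ for a false one. A cutoff $t$ keeps about $m_1=ne^{-(t-\sqrt s)^2/2}$ true pairs and $m_0=n^2e^{-t^2/2}/L$ false pairs. For large $n$, nearly all retained pairs are false.

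However, the true pairs add coherently, giving a signal of order $m_1/d$ along $P$. The false pairs give noise of order $\sqrt{m_0/d}$. In the squared ratio $m_1^2/(m_0d)$ the sample size cancels. The maximum is attained at $t=2\sqrt s$ and equals $\lambda$.

## 5 A computational limit on matching

Could more rounds, more data or a nonlinear representation lower the threshold? We test this against low-degree polynomials, a standard proxy for efficient algorithms (Wein, 2025).

An estimator has *degree $D$* if, once the sample sizes and labels are fixed, each of its entries is a polynomial of degree at most $D$ in the input coordinates. The coefficients may depend arbitrarily on the sizes and labels. By averaging, we may assume that it treats the inputs of each domain symmetrically.

**Theorem 2.** *Let $P$ be uniformly random, $D\ge2$ and $\lambda\le(D\log d)^{-40}$. For all $d\ge d_0(\rho,q)$ and every $n>0$:*

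1. *Every degree-$D$ estimator $G$ of $P$ satisfies* $\ \mathbb E\|G-P\|_F^2\ge k(1-k/d)-(D\log d)^{-8}$.
2. *Every degree-$D$ estimator $F$ of $\Omega$ satisfies* $\ \mathbb E\|F-\Omega\|_F^2\ge q^2n-d$.

The proof is in Suppl. A.5. The trivial estimators $G=(k/d)I$ and $F=0$ have errors $k(1-k/d)$ and $q^2n$. So the total improvement is $o(1)$ for the causal features, and at most $d$ for the matches, however large $n$ is. If $L\le d^{1-\varepsilon}$ and $s\le(1-\varepsilon)\log(d/L)$, the theorem covers degrees up to $d^{\varepsilon^2/50}$.

*Table 1. Causal dimension needed for matching, to leading order, at polynomial sample size under Assumption 1.*

| Method | Condition on $k$ |
|---|---|
| Any fixed representation | fails below $\rho^{-1}\sqrt{2d\log(n/L)}$ |
| One representation update | succeeds above $\rho^{-1}\sqrt{d\log(d/L)}$ |
| Low-degree polynomials | fail below $\rho^{-1}\sqrt{d\log(d/L)}$ |
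| Exhaustive search | succeeds for $k\gg\log n$ |

**Implication for classification.** For two classes with means $\pm\mu$, the best classifier based on $Px$ is $\operatorname{sign}\langle P\mu,x\rangle$. Let $P$ be uniform. Above the threshold, rotation equivariance gives
$$\mathbb E|(\hat P-P)\mu|^2=|\mu|^2\,\mathbb E\|\hat P-P\|_F^2/d=o(\mathbb E|P\mu|^2),$$
so this classifier is learnt. Below it, no low-degree estimator of $P\mu$ improves on $(k/d)\mu$ by a constant factor. Otherwise its rotated copies would estimate every column of $P$, contradicting Theorem 2.

## 6 Conclusion

In this model, learning from one's own matches provably beats every fixed representation, and one update already reaches the low-degree threshold. Finer class labels lower that threshold, while additional samples do not.

The results have limits. Algorithm 1 is a linear simplification of MatchDG, with a cutoff in place of nearest neighbours and an eigendecomposition in place of contrastive training. Theorem 2 is unconditional for polynomials, but is only evidence about general efficient algorithms, and it needs $q<1$. We leave open the cases of many domains and of $n<d^{3/2}$.

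## A Theory and Proofs

### A.1 Standard tools

Constants $c,C$ depend only on $\rho,q,\varepsilon$. We write $\kappa$ for joint cumulants.

**(T1)** For fixed $d_1\times d_2$ matrices $B_i$ and independent signs $\epsilon_i$,
$$\mathbb E\Big\|\sum\epsilon_iB_i\Big\|\le\sqrt{2v\log(d_1+d_2)},\qquad v=\max\Big\{\Big\|\sum B_iB_i^\top\Big\|,\Big\|\sum B_i^\top B_i\Big\|\Big\}.$$
For independent centred $B_i$ with $\|B_i\|\le R$, the same bound holds for $\mathbb E\|\sum B_i\|$, with expectations inside the norms defining $v$ and an added term $R\log(d_1+d_2)/3$ (Tropp, 2015).

**(T2)** For independent positive semidefinite $d\times d$ matrices, $\mathbb E\|\sum B_i\|\le2\|\sum\mathbb EB_i\|+C\log d\cdot\mathbb E\max_i\|B_i\|$ (Tropp, 2016).

**(T3)** For standard Gaussian $z$, $|z^\top Bz-\operatorname{tr}B|\le C(\|B\|_F\sqrt t+\|B\|t)$ with probability at least $1-2e^{-t}$ (Hanson–Wright). A polynomial $f(z)$ of degree 2 satisfies $\|f\|_m\le m\|f\|_2$ for $m\ge2$ (Janson, 1997).

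**(T4)** For a Poisson process $\mathcal Z$ with intensity $\nu$, the Mecke formula states
$$\mathbb E\sum_{\text{distinct }z_1,\dots,z_r\in\mathcal Z}f(z_1,\dots,z_r;\mathcal Z)=\int\mathbb Ef(z_1,\dots,z_r;\mathcal Z\cup\{z_1,\dots,z_r\})\,d\nu^{r}$$
(Last and Penrose, 2017).

**(T5)** A joint cumulant of products equals $\sum_\pi\prod_{B\in\pi}\kappa(B)$. The sum is over partitions $\pi$ of the individual factors whose blocks connect all the products (Leonov and Shiryaev, 1959).

### A.2 Proof of Proposition 1

Let $\nu$ be the law of a true pair averaged over $P$, and let $\nu_0$ be the law of an independent pair. Put $\zeta=\langle x,x'\rangle/|x|$ and $d\nu_1=e^{\sqrt s\zeta-s/2}d\nu_0$. We first show that $\nu$ and $\nu_1$ are within $o(1)$ in total variation.

Both laws are rotation invariant, so it suffices to compare $(|x|,\zeta,|x'|^2-\zeta^2)$. Under $\nu_1$ these are independent, with laws $\chi_d$, $N(\sqrt s,1)$ and $\chi^2_{d-1}$. Under $\nu$, given $(P,x)$,

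$$\zeta\sim N\big(\rho|Px|^2/|x|,\;1-\rho^2|Px|^2/|x|^2\big). \tag{3}$$

Since $k\le d^{1/2+o(1)}$, this is $N(\sqrt s+o_P(1),1-o_P(1))$.

Now split $x'$ along $V=\operatorname{span}(\operatorname{range}P,x)$ and its complement. This gives $|x'|^2-\zeta^2=W+k+o_P(\sqrt d)$, where $W\sim\chi^2_{d-k-1}$ is independent of $P$, $x$ and the $V$-component of $x'$. Likewise, $\chi^2_{d-1}$ is $W$ plus an independent $k+o_P(\sqrt d)$. A shift of $o(\sqrt d)$ changes the law of $W$ by $o(1)$, which proves the comparison.

Let $\alpha=(n/L)^{-1+\varepsilon/4}$. Let $A$ be the set of pairs $(x,x')$ for which $\Pr_z[g(x,z)\ge g(x,x')]\le\alpha$, where $z\sim N(0,I)$. Then $\nu_0(A)\le\alpha$. With $w=(\log n)^{1/4}$,

$$\nu_1(A)\le e^{s/2+w\sqrt s}\alpha+\Pr[N(0,1)>w]=o(1).$$

Hence $\nu(A)=o(1)$. Outside $A$, the number of unmatched same-class candidates scoring at least $g(x,x')$ is Poisson with mean at least $q(1-q)\alpha n/L\to\infty$. ∎

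### A.3 Proof of Proposition 2

Let $N=\lfloor q^2n-n^{2/3}\rfloor$. Condition on which inputs are recorded. With probability $1-o(1)$, there are at most $2n$ objects and between $N$ and $(1+o(1))N$ true matches.

Fix $\sigma$ and $d\times k$ matrices $U,V$ of norm at most 1. Then $\sum_\sigma x^\top UV^\top x'$ is a Gaussian quadratic form with operator norm $O(1)$ and Frobenius norm $O(\sqrt{nk})$. There are at most $(2n)^{2N}$ matchings, and $U,V$ each range over a set with a $1/4$-net of size $9^{dk}$.

Apply (T3) with $t=C(n\log n+dk)=o(nk)$. By bilinearity, the supremum of the deviation is at most twice its maximum on the nets. So, uniformly in $\sigma$ and $Q$, the objective equals $\rho|\sigma\cap\Omega|\operatorname{tr}(PQ)+o(nk)$. Comparing with $Q=P$ and $\sigma\subseteq\Omega$ shows that the optimizer has $|\sigma\cap\Omega|\ge(1-o(1))N$. ∎

### A.4 Proof of Theorem 1

Each training sample follows the model with $q/2$ in place of $q$. Condition on the number of objects, the recording and the halves, but not on the labels. We may assume there are at most $2n$ objects, and that $N_2\ge cn$ of them appear in both training halves.

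Write $M=M_1+M_0$ for the sums over true and false pairs. Put $B=n\sqrt L/d^{3/2}\ge1$. Since $s\ge\ell$, we have $k\ge\sqrt d$. For independent uniform unit vectors, the spherical cap bound gives

$$\theta\le p_0:=\Pr[\langle u,v\rangle\ge\tau]\le e^{-d\tau^2/2}=(L/d)^2.$$

**CLAIM 1. The representation is consistent.**

**Retained true pairs.** Let $(x,x')$ be a true pair with normalizations $u,v$. Let $E=\{\langle u,v\rangle\ge\tau\}$ and $p_1=\Pr E$. By (T3), outside an event of probability $d^{-10}$,

$$\begin{gathered}|x|^2,|x'|^2=d+O(\sqrt{d\log d}),\qquad|Px|^2,|Px'|^2\le2k,\\ \langle Px,x'\rangle=(1+o(1))\rho k,\qquad\langle(I-P)x,x'\rangle=O(\sqrt{d\log d}).\end{gathered} \tag{4}$$

If $s>16\ell$, then $E$ holds whenever (4) holds and $\langle(I-P)x,x'\rangle\ge0$. So $p_1\ge1/3$.

If $s\le16\ell$, then $k=O(\sqrt{d\log d})$. With probability at least $1/2$ over $x$, the Gaussian in (3) has mean at least $\sqrt s-d^{-1/5}$ and variance in $[1-d^{-1/5},1]$. Also, (4) gives $\tau|x'|\le2\sqrt\ell+d^{-1/5}$. The Gaussian tail lower bound yields
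$$p_1\ge c\,\ell^{-1/2}\exp\big(-(2\sqrt\ell-\sqrt s)_+^2/2\big).$$

By convexity, $(2-\sqrt{1+t})^2\le1-t/3$ on $[0,3]$. Since $s=\ell+\log\lambda$, in all cases

$$p_1\ge c\,\ell^{-1/2}\min\{1,\lambda^{1/6}\sqrt{L/d}\}. \tag{5}$$

In particular, $p_1\ge\max\{p_0,1/d\}$ for large $d$.

**Signal.** The law of $(u,v)$ is invariant under $O(k)\times O(d-k)$. Hence $\mathbb E[\mathbf 1_Euv^\top]=\alpha P+\beta(I-P)$ for some scalars $\alpha,\beta$. Taking traces against $P$ and $I-P$ and using (4) gives
$$\alpha=(1+o(1))\rho p_1/d,\qquad\beta=o(p_1/d).$$

The same argument bounds the norms of $\mathbb E[\mathbf 1_Euu^\top]$ and $\mathbb E[\mathbf 1_Evv^\top]$ by $Cp_1/d$. Since $\theta^2\le p_1$, the norms of $\mathbb EHH^\top$ and $\mathbb EH^\top H$ are also at most $Cp_1/d$.

Thus $\mathbb EM_1=\gamma P+\gamma'I$ with $\gamma=N_2(\alpha-\beta)\asymp np_1/d$. By (5), the hypothesis on $\lambda$ and Assumption 1,

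$$\gamma\ge cB\ell^{-1/2}\min\{\sqrt{d/L},\lambda^{1/6}\}\gg B\log^2n. \tag{6}$$

Since $\|H\|\le4$, (T1) gives $\mathbb E\|M_1-\mathbb EM_1\|\le C(\sqrt{\gamma\log d}+\log d)=o(\gamma)$.

**Noise.** Take a uniformly random set $\mathcal I$ of objects. Then $M_0$ is four times the average over $\mathcal I$ of its sub-sum with first object in $\mathcal I$ and second object outside $\mathcal I$. In each sub-sum, all the vectors $u_i,v_j$ and their labels are independent.

For independent vectors, (2) equals $(1-\mathbb E_u)(1-\mathbb E_v)[\mathbf 1\{\langle u,v\rangle\ge\tau\}uv^\top]$. Symmetrizing once in each index therefore bounds the expected norm of a sub-sum by

$$4\,\mathbb E\Big\|\sum_{i,j}\epsilon_i\epsilon'_jA_{ij}\Big\|,\qquad A_{ij}=e_{ij}u_iv_j^\top.$$

Here $e_{ij}$ indicates equal labels and $\langle u_i,v_j\rangle\ge\tau$.

Apply (T1) to $\epsilon$. Then apply it to $\epsilon'$ in the resulting block row and block column. The bound becomes $C\log n$ times the expected sum of

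$$\Big\|\sum_i\deg(i)u_iu_i^\top\Big\|^{1/2},\quad\Big\|\sum_j\deg(j)v_jv_j^\top\Big\|^{1/2},\quad\|[A_{ij}]_{i,j}\|,\quad\|[A_{ij}]_{j,i}\|.$$

Degrees refer to the bipartite graph $(e_{ij})$. The two block matrices have norm at most $\|(e_{ij})\|$, which is at most the maximum degree $\Delta$. Each degree is binomial with mean at most $2np_0/L\le2B$, so $\mathbb E\Delta\le C(B+\log n)$.

For the first quantity, condition on the $v_j$ and their labels. The summands are then independent, with

$$\mathbb E[\deg(i)u_iu_i^\top]\preceq\frac{p_0}L\sum_j\Big(v_jv_j^\top+\frac I{d-1}\Big).$$

By (T2), $\mathbb E\|\sum_jv_jv_j^\top\|\le Cn/d$. A second use of (T2) gives

$$\mathbb E\Big\|\sum_i\deg(i)u_iu_i^\top\Big\|\le C\Big(\frac{n^2p_0}{Ld}+\log d\cdot\mathbb E\Delta\Big)\le CB^2\log^2n.$$

The second quantity is symmetric. Hence $\mathbb E\|M_0\|\le CB\log^2n=o(\gamma)$ by (6).

We have shown that $M=\gamma P+\gamma'I+o_P(\gamma)$ in operator norm. The Davis–Kahan theorem gives $\|\hat P-P\|=o_P(1)$.

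**CLAIM 2. All matches are recovered.**

A held-out input may share its object with a training input, so it need not be independent of $\hat P$. Write held-out inputs as $x=a+z$ and $x'=a'+z'$, with $a=Px$ and $a'=Px'$. The parts $z,z'$ are independent standard Gaussians on $\ker P$, and they are independent of $(\hat P,a,a')$.

By (T3) and a union bound, with probability $1-o(1)$ all held-out pairs satisfy
$$|a|^2,|a'|^2\le2k,\qquad\langle a,a'\rangle=\rho k\,\Omega(x,x')+O(\sqrt{k\log n}).$$
Since $\hat P$ is a projection of rank $k$, the terms $\langle z,\hat Pa'\rangle$, $\langle a,\hat Pz'\rangle$ and $\langle z,\hat Pz'\rangle$ are also uniformly $O(\sqrt{k\log n})$. Finally, $|\langle a,(\hat P-P)a'\rangle|\le2k\|\hat P-P\|$.

As $k\gg\log n$, we obtain $\langle\hat Px,\hat Px'\rangle=\rho k\,\Omega(x,x')+o_P(k)$ uniformly. The four choices of halves cover all pairs. ∎

### A.5 Proof of Theorem 2

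Put $T=D\log d$. The hypothesis implies $s\le\log d$ and $T^{40}\le d$.

Given $P$, the sample is the union of three independent Poisson processes. One consists of true pairs, with mean count $n_2=q^2n$. The other two consist of the *unmatched* inputs of each domain, each with mean count $n_1=q(1-q)n$. The law of the unmatched inputs does not depend on $P$.

For $a,b\in\mathbb C^d$, write $a\cdot b=\sum a_ib_i$, without conjugation, and $P(a,b)=a\cdot Pb$. Fix $\rho_0\in(0,\rho]$ and let $\rho_i=\rho$ for $i\ge1$. Put $s_i=\rho_i^2k^2/d$ and $\xi_i=\rho_iP(a_i,b_i)$. Taking cumulants over $P$, define the polynomial

$$R_r(a_0,b_0,\dots,a_r,b_r)=\sum_{j_0+\dots+j_r\le D}\frac{\kappa(\xi_0^{j_0},\dots,\xi_r^{j_r})}{j_0!\cdots j_r!}.$$

It is the part of degree at most $2D$ of $\kappa(e^{\xi_0},\dots,e^{\xi_r})$. Replace each monomial by the corresponding product of monic Hermite polynomials, and call the result $K_r(x_0,x_0',\dots,x_r,x_r')$. We use three facts.

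**(a)** The Gaussian $L^2$ norm $\|K_r\|$ equals $\|R_r\|_2$ for independent standard complex Gaussian vectors $a_i,b_i$. Indeed, both bases are orthogonal, with squared norm $\alpha!$ at multi-index $\alpha$.

**(b)** For $r\ge1$, only terms with every $j_i\ge1$ survive. So $K_r$ has mean zero in each vector argument separately, and $K_r=0$ for $r\ge D$.

**(c)** Averaging a polynomial over a pair with cross-covariance $\rho_iP$ is the same as applying $\exp(\rho_i\partial_x\cdot P\partial_{x'})$ and averaging over an independent pair. By Gaussian integration by parts, the joint cumulant of these $r+1$ averaging functionals is therefore $\varphi\mapsto\mathbb E[K_r\varphi]$, for polynomials $\varphi$ of degree at most $2D$.

#### Reduction to cumulants

Let $F(x_0,x_0';S)$ be a function of a sample and an extra same-label pair, whose label we omit from the notation. Suppose $F$ has degree at most $2D$ and vanishes on all sufficiently large samples.

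Let $\mathbb E_1F$ be its mean when the extra pair has a uniform label and cross-covariance $\rho_0P$, and is independent of $S$ given $P$. Let $\|F\|_0^2$ be its second moment when that cross-covariance is zero instead.

**Lemma 1.** *We have $\mathbb E_1F=\sum_{r\ge0}t_r$, where $t_0$ is the mean obtained when the extra pair uses an independent copy of $P$, and*

$$|t_r|\le(n_2\sqrt L/n_1)^r\,\|K_r\|\,\|F\|_0 .$$

*Proof.* Consider the finite-dimensional space of functions $f(S)$ of degree at most $2D$ that vanish above a fixed sample size. Let $(A_Pf)(S)$ be the mean of $f$ after adding one random true pair to $S$. The operators $A_P$ commute, and all sufficiently long products of them vanish. If $\omega$ denotes averaging over the unmatched inputs alone, then
$$\mathbb E[f\mid P]=e^{-n_2}\omega(e^{n_2A_P}f).$$

For bounded $Z=Z(P)$, the moment–cumulant relation is

$$\mathbb E[Ze^{n_2A_P}]=\mathbb E[e^{n_2A_P}]\sum_r\frac{n_2^r}{r!}\kappa(Z,\underbrace{A_P,\dots,A_P}_{r}).$$

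It holds for these operators because they commute and the series terminate. Consequently,
$$\mathbb E[Zf]=\sum_r\frac{n_2^r}{r!}\,\mathbb E\big[(\kappa(Z,A_P,\dots,A_P)f)(S)\big].$$

Expand $F$ in monomials of the extra pair, and take $Z$ to be the conditional mean of each monomial. By (c), this gives $\mathbb E_1F=\sum t_r$ with

$$t_r=\frac{n_2^r}{r!}\,\mathbb E\big[K_r\cdot F(x_0,x_0';S\cup\{x_1,x_1',\dots,x_r,x_r'\})\big].$$

Here all $x_i,x_i'$ are independent standard Gaussians, independent of $S$, and $x_i,x_i'$ share a uniform label.

The sample does not record which inputs are paired, so we may regard the added inputs as unmatched. Let $h=K_r\prod_{i=1}^r(L\,\mathbf 1\{y_i=y_i'\})$, where $y_i,y_i'$ are the labels. Let $U_r$ be the sum of $h$ over ordered $r$-tuples of distinct unmatched inputs in each domain. By (T4),

$$t_r=\frac{n_2^r}{r!\,n_1^{2r}}\,\mathbb E[FU_r].$$

By (b), two summands of $U_r$ are orthogonal unless they use the same inputs. The expected number of summands is $n_1^{2r}$, and each shares its inputs with $(r!)^2$ summands. Also $\mathbb Eh^2=L^r\|K_r\|^2$. Hence
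$$\mathbb EU_r^2\le n_1^{2r}(r!)^2L^r\|K_r\|^2,$$
and Cauchy–Schwarz completes the proof. ∎

The ratio $n_2/n_1=q/(1-q)$ does not depend on $n$. This is why the theorem holds at every sample size.

#### Cumulants of a random projection

The next lemma uses the Schwinger–Dyson method for Haar measure (see Collins et al., 2009).

**Lemma 2.** *Let $\mathcal A\subset\mathbb C^d$ be finite, with $|a\cdot b|\le g$ for all $a,b\in\mathcal A$. Let $c_j$ be the largest modulus of a joint cumulant of $j$ variables $P(a,b)$ with $a,b\in\mathcal A$. For $j\le D\le d/4$,*

$$c_j\le(kg/d)\,(8D^2g/d)^{j-1}.$$

*Proof.* Let $J$ range over the matrices $e_\alpha e_\beta^\top-e_\beta e_\alpha^\top$ with $\alpha<\beta$. Let $\partial_J$ differentiate along $e^{tJ}Pe^{-tJ}$. From $\sum J^2=-(d-1)I$ and $\sum JPJ=P-kI$, we get
$$\sum_J\partial_J^2P=-2d\,(P-(k/d)I).$$

For $\phi=P(a,b)$ and smooth $f$, rotation invariance and integration by parts give

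$$\mathbb E[(\phi-\mathbb E\phi)f]=\frac1{2d}\mathbb E\,\Gamma(\phi,f),\qquad\Gamma(\phi,f)=\sum_J\partial_J\phi\,\partial_Jf.$$

Take $\phi=\phi_1$ and $f=\exp(\sum_{i\ge2}t_i\phi_i)$, with each $\phi_i$ of the same form. Divide by $\mathbb Ef$ and extract the coefficient of $t_2\cdots t_j$:

$$\kappa(\phi_1,\dots,\phi_j)=\frac1{2d}\sum_{i=2}^j\kappa\big(\Gamma(\phi_1,\phi_i),(\phi_m)_{m\ne1,i}\big).$$

Direct computation shows that $\Gamma(P(a,b),P(a',b'))$ is the sum of
$$(a\cdot a')P(b,b')-P(a,b')P(b,a')$$
and the three expressions obtained by swapping $a\leftrightarrow b$, $a'\leftrightarrow b'$, or both. Applying (T5) to the products gives

$$c_j\le\frac{2j}d\Big(gc_{j-1}+c_j+\sum_{i=1}^{j-1}\binom{j-2}{i-1}c_ic_{j-i}\Big).$$

Since $2j/d\le1/2$, we may drop $c_j$ on the right after replacing $2j/d$ by $4j/d$.

We now prove $c_j\le(j-1)!\,(kg/d)(8Dg/d)^{j-1}$ by induction, which implies the lemma. The case $j=1$ follows from $\mathbb EP=(k/d)I$. For $j\ge2$, the induction hypothesis bounds each of $gc_{j-1}$ and the sum by $(j-1)!\,(kg/d)\,g\,(8Dg/d)^{j-2}$. Multiplying their total by $4j/d$ completes the step. ∎

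**Lemma 3.** *For large $d$, $\ \|K_r\|\le T^3\,(T^{11}/\sqrt d)^r\,e^{(s_0+rs)/2}$.*

*Proof.* By (a) and (b), we must bound $\|R_r\|_2$ for $r+1\le D$.

We first separate the means, which produce the exponential factor. Let $\eta_i=\xi_i-\mathbb E_P\xi_i$ and $\psi=\sum_i\mathbb E_P\xi_i=\sum_i\rho_i(k/d)\,a_i\cdot b_i$. Multilinearity gives $\kappa(e^{\xi_0},\dots,e^{\xi_r})=e^\psi\kappa(e^{\eta_0},\dots,e^{\eta_r})$, so

$$R_r=\sum_{m+j\le D}\frac{\psi^m}{m!}Q_j,\qquad Q_j=\sum_{j_0+\dots+j_r=j}\frac{\kappa(\eta_0^{j_0},\dots,\eta_r^{j_r})}{j_0!\cdots j_r!}. \tag{7}$$

Set $\delta=1/\log d$, $p'=2(1+\delta)$ and $p=2(1+\log d)$. Then $1/p+1/p'=1/2$.

**The mean part.** The term $\psi^m/m!$ is a Fourier coefficient of $t\mapsto\exp(e^{\mathrm it}\psi)$, and $e^{\mathrm it}\psi$ has the same law as $\psi$. Also $\mathbb E|e^{c\,a\cdot b}|^2=(1-c^2)^{-d}$ for $0\le c<1$. Since $s_i\le\log d$,

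$$\Big\|\frac{\psi^m}{m!}\Big\|_{p'}\le\|e^\psi\|_{p'}=\prod_i\Big(1-\frac{(1+\delta)^2s_i}d\Big)^{-d/p'}\le\prod_ie^{s_i/2+1}. \tag{8}$$

**The centred part.** Let $Y=\max\{1,\max|a\cdot b|/\sqrt d\}$, where $a,b$ range over the $2(r+1)$ vectors. Each $a\cdot b/\sqrt d$ has $L^2$ norm at most $\sqrt2$. This includes $a=b$, because the product has no conjugation. By (T3), $\|Y\|_m\le7D^2m$ for $m\ge2$.

Expand $Q_j$ by (T5). Singleton blocks vanish because the $\eta_i$ are centred. By Lemma 2 with $g=Y\sqrt d$, a block of size $v\ge2$ contributes at most

$$\sqrt s\,Y\,(8D^2Y/\sqrt d)^{v-1}\le\big(8D^2Y^2\sqrt{\log d/d}\big)^{v-1}.$$

For a surviving partition, let $w=\sum_B(|B|-1)\le D$. Connectivity gives $w\ge r$, and the absence of singletons gives $w\ge j/2$.

There are at most $j!$ partitions, and the coefficients in $Q_j$ sum to $(r+1)^j/j!$. Their total weight is thus at most $D^j$, which is at most $D^{2w}$ for every surviving $w$. Interpreting the $w=0$ term as 1, we obtain

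$$\|Q_j\|_p\le\max_{r\le w\le D}\Big(8D^4\sqrt{\log d/d}\;\|Y\|_{2wp}^2\Big)^w\le(T^{10}/\sqrt d)^r. \tag{9}$$

The last step uses $T^{10}\le\sqrt d$. Apply Hölder's inequality with (8) and (9) to the at most $(D+1)^2$ terms of (7). ∎

#### Completing the proof

Recall that $Le^s/d=\lambda$. For large $d$, Lemmas 1 and 3 give

$$|t_r|\le T^3e^{s_0/2}\,(T^{12}\sqrt\lambda)^r\,\|F\|_0,\qquad T^{12}\sqrt\lambda\le T^{-8}\le\tfrac12. \tag{10}$$

We may assume that the estimators have finite second moment. By truncation and dominated convergence, we may also assume that they vanish on sufficiently large samples.

**CLAIM 1. The causal features.** Take $\rho_0=\rho/\sqrt{\log d}$, so that $s_0\le1$. For a matrix estimator $G$ of degree $D$, let $F=x_0^\top G(S)x_0'$. Its degree is at most $D+2\le2D$, and

$$\mathbb E_1F-t_0=\rho_0\,\mathbb E\langle G,P-(k/d)I\rangle,\qquad\|F\|_0^2=\mathbb E\|G\|_F^2.$$

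Summing (10) over $r\ge1$ gives

$$|\mathbb E\langle G,P-(k/d)I\rangle|\le T^{16}\sqrt\lambda\,(\mathbb E\|G\|_F^2)^{1/2}.$$

Apply this to $G-(k/d)I$ and complete the square. Since $\|P-(k/d)I\|_F^2=k(1-k/d)$,
$$\mathbb E\|G-P\|_F^2\ge k(1-k/d)-T^{32}\lambda\ge k(1-k/d)-T^{-8}.$$

**CLAIM 2. The matches.** Take $\rho_0=\rho$, and write the entry of the estimator at $(x,x')$ as $F(x,x';S\setminus\{x,x'\})$. Apply (T4) first to the true pairs, and then to same-label pairs of unmatched inputs:

$$\mathbb E\langle F,\Omega\rangle=n_2\,\mathbb E_1F,\qquad\mathbb E\|F\|_F^2\ge(n_1^2/L)\,\|F\|_0^2.$$

Summing (10) over $r\ge0$ yields

$$|\mathbb E\langle F,\Omega\rangle|\le\frac{2n_2}{n_1}T^3\sqrt{Le^s}\,(\mathbb E\|F\|_F^2)^{1/2}\le T^4\sqrt{\lambda d}\,(\mathbb E\|F\|_F^2)^{1/2}.$$

Since $\mathbb E\|\Omega\|_F^2=q^2n$, completing the square gives
$$\mathbb E\|F-\Omega\|_F^2\ge q^2n-T^8\lambda d\ge q^2n-d.\qquad∎$$
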